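# Tauberian theorems for implicit and explicit Krasnoselskii-Mann algorithms for nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping of a closed convex set containing the origin of a Banach space. Without assuming that $T$ has a fixed point, we compare the implicit net $z_\tau=\frac{\tau}{1+\tau}Tz_\tau$ with the explicit iterates. First, in every Banach space and for $0<\rho\le1$, the sequence $T^nx/n^\rho$ converges strongly if and only if $z_\tau/\tau^\rho$ does, and the first limit is $\rho^{-\rho}$ times the second. We prove this for regularly varying scales, together with a version for the modified Krasnoselskii-Mann algorithm. Second, suppose that the norm is uniformly Gâteaux differentiable and the net is unbounded. Under a monotonicity condition on the parameters, the iterates have a limit direction if and only if the net has one, and the directions agree. Both implications can fail for the $\ell^1$ norm. We also prove the cosmic convergence conjecture of Bauschke, Douglas and Moursi, which is false in general, for mappings definable in an o-minimal structure and any norm on $\mathbb R^d$. Applications to split feasibility, gradient descent and zero-sum games are given.

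*AMS Mathematics Subject Classification (2010):* 47H09; 47J25; 40E05

*Key words and phrases:* Krasnoselskii-Mann algorithm; Nonexpansive mappings; Tauberian theorem; Regularization path; Cosmic convergence

## 1. Introduction

Let $X$ be a real Banach space and let $K$ be a closed convex subset of $X$ with $0\in K$, for instance a closed convex cone. Let $T:K\to K$ be nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in K$. The modified Krasnoselskii-Mann algorithm is

$$x_0\in K,\qquad x_{n+1}=\alpha_n(\lambda_nx_n)+(1-\alpha_n)Tx_n, \tag{1.1}$$

where $\alpha_n\in[0,1)$ and $\lambda_n\in[0,1]$. It contains the Picard iteration ($\alpha_n=0$), the Krasnoselskii-Mann iteration ($\lambda_n=1$) and Halpern's iteration [9] ($\lambda_n=0$). Its implicit counterpart is the equation $z=t(\lambda z)+(1-t)Tz$, with $t,\lambda\in(0,1)$. Putting $\tau=\frac{1-t}{t(1-\lambda)}$, we recognize Browder's net [7]:

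$$z_\tau=\frac{\tau}{1+\tau}\,Tz_\tau,\qquad \tau>0. \tag{1.2}$$

In 2021, Sow [18] applied both schemes to equilibrium problems in a Hilbert space. Consider a monotone bifunction $f:K\times K\to\mathbb R$ which vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Denote by $EP(f)$ its set of equilibria and by $T_r$ its resolvent, which is firmly nonexpansive. For a constant parameter $r>0$, Sow's results read as follows.

**Theorem 1.1** (Sow [18]). *Let $K$ be a closed convex cone in a Hilbert space, let $S:K\to K$ be nonexpansive, and put $T=ST_r$. Assume that $F=EP(f)\cap Fix(S)\neq\emptyset$. Let $\{\alpha_n\},\{\lambda_n\}\subset(0,1)$ have bounded variation, with $\alpha_n\to0$, $\lambda_n\to1$ and $\sum\alpha_n(1-\lambda_n)=\infty$. Then $x_n$ and $z_\tau$ converge strongly, as $n,\tau\to\infty$, to the point of $F$ of least norm.*

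Here, as in the theorems of Reich [15] and of Shioji and Takahashi [17], the two schemes are connected through a fixed point. In applications one often does not know that a fixed point exists. When there is none, the iterates may escape to infinity, and their direction and speed become the quantities of interest.

Pazy [14] proved that $T^nx/n$ converges in Hilbert spaces, and Kohlberg and Neyman [11] determined the Banach spaces with this property. For an individual mapping in an arbitrary space, Ziliotto obtained the following extension of a theorem of Lehrer and Sorin [12].

**Theorem 1.2** (Ziliotto [19]). *Let $T:X\to X$ be nonexpansive. Assume that, for some $C>0$,*

$$\|sT(x/s)-s'T(x/s')\|\le C|s-s'|,\qquad x\in X,\ s,s'\in(0,1]. \tag{1.3}$$

*Then $T^n0/n$ converges if and only if $z_\tau/\tau$ converges, and the limits are equal.*

Such a result is called Tauberian because, for affine $T$, the net $z_\tau$ consists of the Abel means of $\{T^n0\}$.

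When the limit is zero, these theorems give neither the direction nor the speed of escape. Bauschke, Douglas and Moursi [2] conjectured that $T^nx/\|T^nx\|$ converges for every fixed-point free nonexpansive mapping of a Euclidean space, a property called *cosmic convergence*. Ryu [16] gave a counterexample. Ji, Dudík, Schapire and Telgarsky [10] studied gradient descent for a convex function with unattained infimum. They showed that a limit direction of the iterates is also one of the regularization path. They proved the converse for empirical risks of linear predictors with a convex, strictly decreasing loss.

These works suggest the following question.

**Question 1:** For an arbitrary nonexpansive mapping, possibly without fixed points, do the implicit and explicit schemes determine each other's asymptotic behaviour, also when the growth is sublinear?

To describe our answer, put

$$b_n=1-\alpha_n,\qquad \varepsilon_n=\alpha_n(1-\lambda_n),\qquad \omega_n=\frac{\varepsilon_n}{b_n},\qquad t_n=\sum_{k<n}b_k .$$

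**Throughout the paper we assume that $t_n\to\infty$.** All limits are strong limits.

* **Growth, in every Banach space (Theorem 4.1).** Let $g$ be regularly varying of index $\rho\in[0,1]$ and bounded away from zero at infinity. Suppose that $t_n\omega_n\to c<\infty$ and $\rho+c>0$. Then
$$\lim_{n\to\infty}\frac{x_n}{g(t_n)}=(\rho+c)^{-\rho}\lim_{\tau\to\infty}\frac{z_\tau}{g(\tau)},$$
and the existence of either limit implies that of the other. The Picard iteration with $g(t)=t$ gives Theorem 1.2 without hypothesis (1.3).

* **Direction, with no hypothesis on the growth (Theorem 4.4).** Suppose that the norm is uniformly Gâteaux differentiable, the net is unbounded, and $\omega_n$ is nonincreasing with limit zero. Then $x_n$ has a limit direction if and only if $z_\tau$ has one. For $\lambda_n=1$, Theorem 4.5 then gives the exact speed of escape.

Section 5 contains the applications, including cosmic convergence for definable mappings. Section 6 shows that neither the condition $\rho+c>0$ nor the smoothness of the norm can be omitted.

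## 2. Preliminaries

A measurable function $g:(0,\infty)\to(0,\infty)$ is *regularly varying of index $\rho$* if $g(\theta t)/g(t)\to\theta^\rho$ as $t\to\infty$, for every $\theta>0$.

**Lemma 2.1** ([5, Theorem 1.5.2]). *This convergence is uniform for $\theta$ in compact subsets of $(0,\infty)$.*

A *norming functional* of $y\in X$ is any $j\in X^*$ with $\|j\|\le1$ and $j(y)=\|y\|$. If $j$ is a norming functional of $-su+e$, where $\|u\|=1$ and $s>0$, then $s-\|e\|\le -sj(u)+\|e\|$. Hence

$$j(u)\le-1+2\|e\|/s. \tag{2.1}$$

The norm is *uniformly Gâteaux differentiable* if, for each $u\in X$, the limit of $(\|y+su\|-\|y\|)/s$ as $s\to0$ exists uniformly for $\|y\|=1$. Each $y\neq0$ then has a unique norming functional $J_y$, and the limit is $J_y(u)$. Hilbert spaces and the spaces $L^p$, $1<p<\infty$, have this property.

**Lemma 2.2.** *Let the norm be uniformly Gâteaux differentiable and fix $u\in X$. Then, uniformly in $y\ne0$:*

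(i) *$\|y+su\|=\|y\|+sJ_y(u)+o(|s|)$ as $s/\|y\|\to0$;*

(ii) *$J_{y'}(u)-J_y(u)\to0$ as $\|y'-y\|/\|y\|\to0$.*

*Proof.* Part (i) follows from the definition by homogeneity. On the unit sphere, $y\mapsto J_y(u)$ is a uniform limit of Lipschitz functions, so it is uniformly continuous. Since $J_y=J_{y/\|y\|}$, this gives (ii). □

For o-minimal structures on the real field we refer to [8]. Semialgebraic sets form such a structure, and so do the sets definable with the help of the exponential function.

**Lemma 2.3** (see [8]). *Let $\psi:(a,\infty)\to\mathbb R$ be definable in an o-minimal structure. For large arguments, $\psi$ is of class $C^1$, has a definable derivative, and is constant or strictly monotone. If $\psi$ is semialgebraic, then either it is eventually zero or $\psi(\tau)/\tau^p$ has a finite nonzero limit for some rational $p$.*

## 3. Implicit Method

By Banach's contraction principle, (1.2) has a unique solution $z_\tau\in K$. It satisfies

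$$Tz_\tau=(1+1/\tau)z_\tau . \tag{3.1}$$

The following properties of the net are standard.

**Lemma 3.1.** *The net $\{z_\tau\}$ is continuous, $\|z_\tau\|\le\tau\|T0\|$, and $\|z_\tau\|/\tau$ is nonincreasing. If the net is unbounded, then $\|z_\tau\|\to\infty$. If $X$ is a Hilbert space or is finite-dimensional, and $Fix(T)=\emptyset$, then the net is unbounded.*

*Proof.* The bound follows from $(1+1/\tau)\|z_\tau\|\le\|T0\|+\|z_\tau\|$. For $0<\sigma<\tau$, equation (3.1) gives

$$\Big\|\Big(1+\frac1\sigma\Big)(z_\sigma-z_\tau)+\Big(\frac1\sigma-\frac1\tau\Big)z_\tau\Big\|\le\|z_\sigma-z_\tau\|,$$

so $\|z_\sigma-z_\tau\|\le(1-\sigma/\tau)\|z_\tau\|$. This yields continuity and $(\sigma/\tau)\|z_\tau\|\le\|z_\sigma\|\le2\|z_\tau\|$, which proves all but the last assertion.

If the net is bounded, then $Tz_\tau-z_\tau\to0$. A fixed point then exists by compactness in finite dimension, and by the demiclosedness principle [1] in a Hilbert space. □

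Suppose that the net is unbounded. For $R>0$, let $\tau(R)$ be the least $\tau$ with $\|z_\tau\|=R$. This function increases to infinity. Define

$$z(R)=z_{\tau(R)},\qquad \varphi(R)=\|Tz(R)-z(R)\|=\frac{R}{\tau(R)},\qquad \Theta(R)=\int_0^R\frac{ds}{\varphi(s)}. \tag{3.2}$$

By Lemma 3.1, $\varphi$ is positive, nonincreasing and at most $\|T0\|$. Thus $\Theta$ is an increasing bijection of $[0,\infty)$.

We shall test the explicit scheme against one point of the net at a time. The inequalities below are discrete analogues of those defining Bénilan's integral solutions [3].

**Lemma 3.2.** *Fix $\tau>0$. Put $z=z_\tau$, $d_n=\|x_n-z\|$ and $\mu_n=b_n/\tau-\varepsilon_n$. Let $j_n$ be a norming functional of $x_{n+1}-z$. Then*

$$\|x_{n+1}-(1+\mu_n)z\|\le(1-\varepsilon_n)d_n, \tag{3.3}$$

$$d_{n+1}\le(1-\varepsilon_n)d_n+\mu_nj_n(z), \tag{3.4}$$

$$(1-\varepsilon_n)(d_{n+1}-d_n)\le\frac{b_n}{\tau}j_n(z)-\varepsilon_nj_n(x_{n+1})\le\frac{b_n}{\tau}\Big((2+\tau\omega_n)\|x_{n+1}\|-\|z\|\Big). \tag{3.5}$$

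*In particular,*

$$j_n(z)\le0\le j_n(x_{n+1})\quad\Longrightarrow\quad d_{n+1}\le d_n. \tag{3.6}$$

*Proof.* We have $\alpha_n\lambda_n+b_n=1-\varepsilon_n\in(0,1]$. By (3.1),

$$x_{n+1}-(1+\mu_n)z=\alpha_n\lambda_n(x_n-z)+b_n(Tx_n-Tz),$$

which gives (3.3). Applying $j_n$ to the left side gives (3.4). The same vector equals $(1-\varepsilon_n)(x_{n+1}-z)+\varepsilon_nx_{n+1}-(b_n/\tau)z$, and applying $j_n$ to this expression gives the first inequality in (3.5). The second follows from

$$j_n(z)=j_n(x_{n+1})-d_{n+1}\le2\|x_{n+1}\|-\|z\|. \qquad\square$$

Whenever a point $z$ of the net has been chosen, $d_n$, $\mu_n$ and $j_n$ have the meaning given in this lemma.

## 4. Explicit Method

Our first theorem requires no geometric property of $X$.

**Theorem 4.1.** *Let $X$ be any real Banach space. Let $g$ be regularly varying of index $\rho\in[0,1]$, with $\liminf_{t\to\infty}g(t)>0$. Assume that $t_n\omega_n\to c\in[0,\infty)$ and that $\rho+c>0$. Then $x_n/g(t_n)$ converges if and only if $z_\tau/g(\tau)$ converges as $\tau\to\infty$. In that case,*

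$$\lim_{n\to\infty}\frac{x_n}{g(t_n)}=(\rho+c)^{-\rho}\lim_{\tau\to\infty}\frac{z_\tau}{g(\tau)}.$$

*Proof.* Put $y_n=x_n/g(t_n)$ and $v_\tau=z_\tau/g(\tau)$, and assume that one of them converges. The proof has four steps.

**Step 1.** *Both $y_n$ and $v_\tau$ are eventually bounded.*

By (3.4), $d_{n+1}\le(1-\varepsilon_n)d_n+(\varepsilon_n+b_n/\tau)\|z_\tau\|$. By induction, $d_n\le\|x_0\|+(1+t_n/\tau)\|z_\tau\|$. Taking $\tau=t_n$, we get

$$\|x_n\|\le\|x_0\|+3\|z_{t_n}\|.$$

This settles the case in which $v_\tau$ converges.

Suppose that $y_n$ converges. For large $\tau$, let $n_1,\dots,n_2$ be the indices with $t_n\in[\tau,2\tau]$. Then $t_{n_2}-t_{n_1}\ge\tau/2$. For these indices, $\tau\omega_n\le c+1$ and, by Lemma 2.1, $\|x_n\|\le B:=Cg(\tau)$ with $C$ independent of $\tau$. If $\|z_\tau\|>(c+3)B$, then (3.5) gives

$$2B\ge d_{n_1}-d_{n_2}\ge\tfrac12\big(\|z_\tau\|-(c+3)B\big).$$

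In either case $\|z_\tau\|\le(c+7)B$, as required.

**Step 2.** *An auxiliary function.*

For $r\in\mathbb R$, define

$$D(r)=\limsup_{n,\tau\to\infty}\|y_n-rv_\tau\|,$$

where $n$ and $\tau$ tend to infinity independently. By Step 1, $D$ is finite and Lipschitz. It suffices to show that $D((\rho+c)^{-\rho})=0$.

Fix $\theta>0$, and put $r=\theta^\rho$ and $m=1/\theta-c$. There is a sequence of pairs $(N,\tau)$, with both entries tending to infinity, along which

$$\tau/t_N\to\theta,\qquad \|y_N-rv_\tau\|\to D(r). \tag{4.1}$$

Indeed, if $v_\tau$ converges, choose the indices $N$ to realize the upper limit and put $\tau=\theta t_N$. If $y_n$ converges, choose the values $\tau$ first, and then $N$ with $|t_N-\tau/\theta|\le1$.

**Step 3.** *An inequality for $D$.*

Fix $\eta>0$ and $h\in(0,1/2)$. Below, $o(1)$ refers to the sequence (4.1) and is uniform in $n$. The constants in $O(\cdot)$ may depend on $\theta$ and $\eta$, but not on $h$, $n$, $N$ or $\tau$.

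Write $t=t_N$, $z=z_\tau$, $\delta_n=b_n/t$ and $a_n=d_n/g(t)$. Let $L$ be the least index with $t_L\ge(1-h)t$. Then $\sum_{n=L}^{N-1}\delta_n=h+o(1)$. For $L\le n\le N$ we have

$$\varepsilon_n=\delta_n(c+O(h)+o(1)),\qquad \mu_n=\delta_n(m+O(h)+o(1)),$$

and, by Lemma 2.1,

$$\frac{x_n}{g(t)}=\Big(\frac{t_n}{t}\Big)^{\rho}y_n+o(1),\qquad \frac{z}{g(t)}=rv_\tau+o(1).$$

Hence the $a_n$ are bounded, and

$$a_N=D(r)+o(1),\qquad a_L\le(1-h)^\rho D\big((1-h)^{-\rho}r\big)+o(1). \tag{4.2}$$

For the same reason,

$$\frac{\|x_{n}-(1-\eta m)z\|}{g(t)}\le D\big((1-\eta m)r\big)+O(h)+o(1),\qquad L\le n\le N. \tag{4.3}$$

Inequality (3.4) gives $a_{n+1}\le a_n+O(\delta_n)$. Summing up to $N$, we get

$$a_n\ge D(r)-O(h)-o(1),\qquad L\le n\le N. \tag{4.4}$$

Now consider the identity

$$\Big(1+\frac{\delta_n}{\eta}\Big)(x_{n+1}-z)=\big[x_{n+1}-(1+\mu_n)z\big]+\frac{\delta_n}{\eta}\big[x_{n+1}-(1-\eta m)z\big]+(\mu_n-\delta_nm)z .$$

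Take norms, divide by $g(t)$, and use (3.3), (4.3) and (4.4). For $L\le n<N$ this gives

$$\begin{aligned}
a_{n+1}-a_n&\le-\varepsilon_na_n+\frac{\delta_n}{\eta}\Big(\frac{\|x_{n+1}-(1-\eta m)z\|}{g(t)}-a_{n+1}\Big)+\delta_n\big(O(h)+o(1)\big)\\
&\le\delta_n\Big(-cD(r)+\frac{D((1-\eta m)r)-D(r)}{\eta}+O(h)+o(1)\Big).
\end{aligned}$$

Summing over $n$ and passing to the limit by means of (4.2), we obtain

$$\frac{D(r)-(1-h)^\rho D((1-h)^{-\rho}r)}{h}\le-cD(r)+\frac{D((1-\eta m)r)-D(r)}{\eta}+O(h). \tag{4.5}$$

**Step 4.** *Conclusion.*

If $\rho=0$, then $c>0$. Take $\theta=1/c$, so that $r=1$ and $m=0$. Letting $h\to0$ in (4.5) gives $D(1)=0$.

If $\rho>0$, let $r>0$ be a point where $D$ is differentiable and take $\theta=r^{1/\rho}$. Letting first $h\to0$ and then $\eta\to0$ in (4.5), we get

$$(\rho+c)D(r)\le\big(\rho+c-r^{-1/\rho}\big)\,rD'(r).$$

Since $D$ is Lipschitz, such points are dense and $D'$ is bounded. Let $r$ tend to $(\rho+c)^{-\rho}$ through them. The right side tends to zero, so $D((\rho+c)^{-\rho})=0$. □

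The choice $g=1$ gives the following.

**Corollary 4.2.** *In any Banach space, if $t_n\omega_n\to c\in(0,\infty)$, then $\{x_n\}$ converges if and only if $\{z_\tau\}$ converges, and the limits agree.*

This covers Halpern's iteration with $\alpha_n=1/(n+2)$. The transfer theorem of [17] allows more general weights, but it assumes a uniformly Gâteaux differentiable norm.

We turn to limit directions. Our condition on the parameters is

$$\{\omega_n\}\text{ is nonincreasing and }\omega_n\to0. \tag{M}$$

It holds for all Picard and Krasnoselskii-Mann iterations, since then $\omega_n=0$. It also holds if $\alpha_n$ is nonincreasing, $\lambda_n$ is nondecreasing and $\alpha_n(1-\lambda_n)\to0$. Put $M_n=\max_{k\le n}\|x_k\|$.

**Lemma 4.3.** *Assume (M) and let the net be unbounded. Then $M_n\to\infty$ and*

$$\max_{k\le n}\|x_{k+1}-x_k\|=o(M_n). \tag{4.6}$$

*Proof.* Suppose that $\|x_n\|\le B$ for all $n$, and choose $\tau$ with $\|z_\tau\|\ge3B+1$. By (3.5), $d_{n+1}-d_n\le-b_n/\tau$ for large $n$. This is impossible because $t_n\to\infty$.

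Put $e_k=Tx_k-(1+\omega_k)x_k$. Then $x_{k+1}-x_k=b_ke_k$ and

$$e_{k+1}=(Tx_{k+1}-Tx_k)+\alpha_k\lambda_ke_k+(\omega_k-\omega_{k+1})x_{k+1}.$$

Hence $\|e_{k+1}\|\le\|e_k\|+(\omega_k-\omega_{k+1})\|x_{k+1}\|$. For each fixed $l$, it follows that

$$\max_{k\le n}\|e_k\|\le\|e_0\|+\omega_0M_l+\omega_lM_n.$$

Divide by $M_n$, let $n\to\infty$, and then let $l\to\infty$. □

**Theorem 4.4.** *Let the norm of $X$ be uniformly Gâteaux differentiable. Assume (M) and let the net $\{z_\tau\}$ be unbounded. For a unit vector $u$, the following are equivalent:*

(a) *$z_\tau/\|z_\tau\|\to u$ as $\tau\to\infty$;*

(b) *$x_n\ne0$ for large $n$, and $x_n/\|x_n\|\to u$.*

*When they hold, $\|x_n\|\to\infty$.*

*Proof.* Steps 1 and 2 show that (a) implies (b) and $\|x_n\|\to\infty$. Step 3 proves the converse.

**Step 1.** *If (a) holds, then*

$$\max_{k\le n}\big\|x_k-\|x_k\|u\big\|=o(M_n). \tag{4.7}$$

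Fix $\eta\in(0,1/4)$. Write $M=M_n$ and $I=[\sqrt M,3M]$. By (a), $z(R)/R\to u$ uniformly for $R\in I$ as $n\to\infty$. Let $\Omega$ be the union, over $R\in I$, of the closed balls with centre $z(R)$ and radius $\eta(R+M)$.

We claim that $x_0,\dots,x_n\in\Omega$ for all large $n$. These points then lie within $4\eta M+o(M)$ of the ray $\mathbb R_+u$. Since $\eta$ is arbitrary, the claim implies (4.7).

For large $n$ we have $x_0\in\Omega$. If the claim fails, then for infinitely many $n$ there are $k<n$ and $R\in I$ such that, with $z=z(R)$,

$$d_k\le\eta(R+M),\qquad x_{k+1}\notin\Omega.$$

We argue along these $n$. From $R\le M+\eta(R+M)$ we get $R\le2M$. Put

$$\Phi(s)=\|x_{k+1}-su\|-\eta(s+M).$$

By (a) and (4.6), there is a positive $E=o(M)$ such that $\Phi\ge-E$ on $I$ and $\Phi(R)\le E$. In particular, $\|x_{k+1}-Ru\|\ge\eta M-E$.

Put $p=J_{x_{k+1}-Ru}(u)$ and $s=\sqrt{EM}$. Then $E=o(s)$ and $s=o(M)$. By Lemma 2.2(i),

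$$-2E\le\Phi(R\pm s)-\Phi(R)=\mp s(p+\eta)+o(s)\qquad\text{whenever }R\pm s\in I.$$

For large $n$, the point $R+s$ belongs to $I$, so $p\le-\eta+o(1)$. If $R\ge\eta M$, then $R-s$ also belongs to $I$, so $p=-\eta+o(1)$.

By Lemma 2.2(ii) and (a), $j_k(z)=R(p+o(1))<0$. Moreover,

$$j_k(x_{k+1})=d_{k+1}+j_k(z)>\eta(R+M)+j_k(z).$$

The right side is positive if $R<\eta M$, and it equals $\eta M+o(M)$ if $R\ge\eta M$. Thus (3.6) gives $d_{k+1}\le d_k$. Hence $x_{k+1}\in\Omega$, a contradiction.

**Step 2.** *If (a) holds, then $\|x_n\|\ge M_n/4-o(M_n)$.*

Write $M=M_n=\|x_m\|$ with $m\le n$, and take $z=z(M/3)=z_\tau$. We first show that $\omega_m\le1/\tau$ for large $n$. Otherwise (M) gives $-\varepsilon_k\le\mu_k\le0$ for $k\le m$, and (3.4) gives

$$d_{k+1}\le(1-\varepsilon_k)d_k+\varepsilon_k\|z\|.$$

Then $d_m\le\|x_0\|+\|z\|$, so $M\le\|x_0\|+2M/3$, which is false for large $n$. Consequently $\mu_k\ge0$ for all $k\ge m$.

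Suppose that $\|x_n\|\le M/4$, and let $l\in[m,n)$ be the last index before $n$ with $\|x_l\|>M/4$. By (4.6), $\|x_l\|=M/4+o(M)$. For $l\le k<n$, (4.7) gives

$$x_{k+1}-z=-\big(M/3-\|x_{k+1}\|\big)u+o(M).$$

The coefficient in parentheses is at least $M/12$. So $j_k(z)<0$ by (2.1), and $d_{k+1}\le d_k$ by (3.4). Therefore $d_n\le d_l=M/12+o(M)$, and $\|x_n\|\ge M/4-o(M)$.

Together with (4.7), this proves (b) and $\|x_n\|\to\infty$.

**Step 3.** *(b) implies (a).*

Since $M_n\to\infty$, condition (b) implies (4.7). Suppose that there are $\gamma>0$ and $\tau_i\to\infty$ such that the vectors $u_i=z_{\tau_i}/\|z_{\tau_i}\|$ satisfy $\|u_i-u\|\ge\gamma$. Put $G_i(s)=\|su-u_i\|$ for $s\ge0$. Then $G_i(0)=1$ and

$$G_i(s)\ge\max\{|s-1|,\ \gamma-|s-1|\}\ge\gamma/2.$$

The derivatives $G_i'(s)=J_{su-u_i}(u)$ are bounded, and they are equicontinuous by Lemma 2.2(ii). After passing to a subsequence, $G_i\to G$ and $G_i'\to G'$ locally uniformly. The function $G$ is convex, positive, of class $C^1$, and tends to infinity.

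Let $s_0$ be the largest minimizer of $G$ on $[0,\infty)$. Since $s_0G'(s_0)=0<G(s_0)$, there are $s_2>s_1>s_0$ such that

$$0<sG'(s)<G(s),\qquad s\in[s_1,s_2]. \tag{4.8}$$

Take $z=z_{\tau_i}$ and $R=\|z\|$, so that $R\to\infty$ by Lemma 3.1. Let $N+1$ be the first index with $\|x_{N+1}\|>s_2R$. Let $l\le N$ be the last index up to $N$ with $\|x_l\|<s_1R$. By (4.6) and (4.7),

$$x_l=R(s_1u+o(1)),\qquad x_N=R(s_2u+o(1)).$$

For $l\le k<N$, put $s=\|x_{k+1}\|/R\in[s_1,s_2]$. By (4.7) and Lemma 2.2(ii), $j_k(u)=G'(s)+o(1)$ uniformly in $k$. Hence

$$j_k(x_{k+1})=R\big(sG'(s)+o(1)\big),\qquad j_k(z)=j_k(x_{k+1})-d_{k+1}=R\big(sG'(s)-G(s)+o(1)\big).$$

By (4.8) and (3.6), $d_N\le d_l$ for large $i$. Dividing by $R$ and passing to the limit gives $G(s_2)\le G(s_1)$. This contradicts (4.8). □

Condition (a) involves neither $x_0$ nor the parameters. So, under the hypotheses of the theorem, if one sequence (1.1) satisfying (M) has a limit direction, then all of them have that direction.

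For $\lambda_n=1$, the net also determines the speed.

**Theorem 4.5.** *Let $X$ be any Banach space, let $\lambda_n=1$ for all $n$, and let the net be unbounded. If both (a) and (b) hold, then, with $\Theta$ as in (3.2),*

$$\frac{x_n}{\Theta^{-1}(t_n)}\to u.$$

*Proof.* Fix $q>1$, put $R_i=q^i$, and let $n_i$ be the first index with $\|x_{n_i}\|\ge R_i$. Estimates (4.6) and (4.7) hold, so $x_{n_i}=R_iu+o(R_i)$. Put $\Delta_i=t_{n_{i+1}}-t_{n_i}$.

For $z=z(R_i)$, (3.4) gives $d_{k+1}\le d_k+b_k\varphi(R_i)$. Summing over $n_i\le k<n_{i+1}$, we get

$$\Delta_i\,\varphi(R_i)\ge(1-o(1))(R_{i+1}-R_i).$$

For $z=z(R_{i+2})$ and the same $k$, (4.7) and (2.1) give $j_k(z)=-(1+o(1))R_{i+2}$. Thus (3.4) gives $d_{k+1}\le d_k-(1-o(1))b_k\varphi(R_{i+2})$. It follows that

$$\Delta_i\,\varphi(R_{i+2})\le(1+o(1))(R_{i+1}-R_i),$$

and also that

$$R_i-o(R_i)\le\|x_k\|<R_{i+1},\qquad n_i\le k<n_{i+1}. \tag{4.9}$$

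Since $\varphi$ is nonincreasing and $q>1$, the two bounds on $\Delta_i$ imply, for large $i$,

$$\Theta(R_i)-\Theta(R_{i-1})\le\Delta_i\le\Theta(R_{i+3})-\Theta(R_{i+2}).$$

By summation, $\Theta(R_{i-1})-C\le t_{n_i}\le\Theta(R_{i+2})+C$ for some constant $C$. As $\Theta(R_{i+1})-\Theta(R_i)\to\infty$, we obtain

$$R_{i-2}\le\Theta^{-1}(t_k)\le R_{i+4}$$

for $n_i\le k<n_{i+1}$ and large $i$. By (4.9), all cluster points of $\|x_k\|/\Theta^{-1}(t_k)$ lie in $[q^{-4},q^3]$. Let $q\to1$. □

## 5. Applications

**Cosmic convergence.** For definable nonexpansive mappings, Bolte, Gaubert and Vigeral [6] proved that $T^nx/n$ converges. Bewley and Kohlberg [4] had earlier found expansions in fractional powers for finite stochastic games. The next theorem gives a nonzero leading term, however slowly the orbit escapes.

**Theorem 5.1.** *Let $X=\mathbb R^d$ with any norm. Let $T$ be definable in an o-minimal structure, with $Fix(T)=\emptyset$.*

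(i) *There is a unit vector $u$ such that $z_\tau/\|z_\tau\|\to u$, and $x_n/\Theta^{-1}(t_n)\to u$ for every sequence (1.1) with $\lambda_n=1$. In particular, $T^nx/\|T^nx\|\to u$ for every $x\in K$.*

(ii) *If $T$ is semialgebraic, there are a rational $\rho\in(0,1]$ and a vector $w\neq0$, depending only on $T$, such that*

$$\frac{x_n}{t_n^{\rho}}\to(\rho+c)^{-\rho}w\qquad\text{whenever } t_n\omega_n\to c<\infty.$$

*Proof.* The net is definable, and $\|z_\tau\|\to\infty$ by Lemma 3.1.

(i) By Lemma 2.3, the Euclidean normalization of $z_\tau$ converges. Hence $z_\tau/\|z_\tau\|$ converges to some $u$. The norm need not be smooth, so we follow the net directly, in the spirit of Neyman's bounded variation argument [13].

Choose a linear functional $\ell$ with $\ell(u)=1$. The definable function $\tau\mapsto\ell(z_\tau)$ tends to infinity, so it has an increasing inverse $\sigma$ near infinity. Put $\zeta(s)=z_{\sigma(s)}$. Then $\zeta(s)/s\to u$. By Lemma 2.3, each coordinate of $\zeta'$ has a limit in $[-\infty,\infty]$, and l'Hôpital's rule gives $\zeta'(s)\to u$.

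Take $s_0$ large and put $s_{n+1}=s_n(1+b_n/\sigma(s_n))$. Since $t_n\to\infty$, we have $s_n\to\infty$. By (3.3),

$$\Big\|x_{n+1}-\frac{s_{n+1}}{s_n}\zeta(s_n)\Big\|\le\|x_n-\zeta(s_n)\|,$$

while

$$\zeta(s_{n+1})-\frac{s_{n+1}}{s_n}\zeta(s_n)=\int_{s_n}^{s_{n+1}}\Big(\zeta'(s)-\frac{\zeta(s_n)}{s_n}\Big)ds=o(s_{n+1}-s_n).$$

Summation gives $\|x_n-\zeta(s_n)\|=o(s_n)$. Thus $x_n/\|x_n\|\to u$, and Theorem 4.5 applies.

(ii) By Lemma 2.3, $z_\tau/\tau^\rho\to w\ne0$ for some rational $\rho$. Lemma 3.1 forces $0<\rho\le1$. Apply Theorem 4.1. □

**Equilibrium and split feasibility problems.** Lemma 3.1 and Theorem 4.4 give a counterpart of Theorem 1.1 for problems without solutions.

**Corollary 5.2.** *Let $K$, $f$, $S$ and $T=ST_r$ be as in Theorem 1.1, but suppose that $Fix(T)=\emptyset$ in place of $F\neq\emptyset$. Under (M), the explicit scheme has a limit direction if and only if the implicit scheme has one, and the two directions coincide.*

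Next let $K\subset\mathbb R^d$ be a closed convex semialgebraic cone, let $Q\subset\mathbb R^m$ be a nonempty closed convex semialgebraic set, and let $A:\mathbb R^d\to\mathbb R^m$ be a nonzero linear map. Use the Euclidean norms. The split feasibility problem asks for $x\in K$ with $Ax\in Q$. For $0<\gamma<2/\|A\|^2$, the mapping

$$T=P_K\big(I-\gamma A^*(I-P_Q)A\big)$$

is nonexpansive and semialgebraic. Its fixed points are the minimizers of $\operatorname{dist}(Ax,Q)$ on $K$. Whenever this infimum is not attained, Theorem 5.1(ii) applies, and the Picard iterates satisfy $T^nx/n^\rho\to\rho^{-\rho}w\neq0$ with $\rho$ rational. This includes semidefinite feasibility problems that are weakly infeasible, that is, infeasible with infimum zero.

**Optimization problem.** The equivalence proved in [10] for empirical risks holds for every convex function with Lipschitz gradient and no minimizer.

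**Theorem 5.3.** *Let $h$ be a convex function on a Hilbert space, with $L$-Lipschitz gradient and no minimizer. Let $x_{n+1}=x_n-\gamma_n\nabla h(x_n)$, where $0<\gamma_n\le2/L$ and $\sum\gamma_n=\infty$. Let $p(R)$ minimize $h$ on the ball $\|x\|\le R$. Then $x_n/\|x_n\|\to u$ if and only if $p(R)/R\to u$ as $R\to\infty$. In that case $x_n/R_n\to u$, where $R_n$ is defined by*

$$\int_0^{R_n}\frac{dR}{\|\nabla h(p(R))\|}=\sum_{k<n}\gamma_k .$$

*Proof.* The mapping $T=I-(2/L)\nabla h$ is nonexpansive by the Baillon-Haddad theorem [1], and it has no fixed point. The iteration is (1.1) with $\lambda_n=1$ and $b_n=L\gamma_n/2$.

By (3.1), $z_\tau$ is the unique minimizer of $h+\frac{L}{4\tau}\|\cdot\|^2$. It is therefore the unique minimizer of $h$ on the ball of radius $\|z_\tau\|$. Thus $p(R)=z(R)$ and $\varphi(R)=(2/L)\|\nabla h(p(R))\|$. Apply Lemma 3.1 and Theorems 4.4 and 4.5. □

**Zero-sum games.** For a nonexpansive $T:X\to X$ and $0<\delta<1$, define $V_n$ and $W_\delta$ by

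$$V_n=\frac{T^n0}{n},\qquad W_\delta=\delta\,T\Big(\frac{1-\delta}{\delta}W_\delta\Big).$$

When $T$ is the Shapley operator of a game, acting on bounded functions with the supremum norm, these are the $n$-stage and discounted values [13, 19].

**Corollary 5.4.** *Let $0\le a<1$. Then $n^aV_n$ converges as $n\to\infty$ if and only if $\delta^{-a}W_\delta$ converges as $\delta\to0$. In that case,*

$$\lim_{\delta\to0}\delta^{-a}W_\delta=(1-a)^{1-a}\lim_{n\to\infty}n^aV_n .$$

*Proof.* We have $W_\delta=z_\tau/\tau$ with $\tau=(1-\delta)/\delta$. Apply Theorem 4.1 with $x_0=0$, $\alpha_n=0$ and $g(t)=t^{1-a}$. □

If the limit value of the game does not depend on the state, it can be subtracted from the payoffs. For $a>0$, the corollary then relates the leading error terms of the two values.

## 6. Examples

The first example illustrates the constant in Theorem 4.1.

**Example 6.1.** Let $K=[0,\infty)$ and $Tx=\sqrt{1+x^2}$. Then $T^n0=\sqrt n$ and $z_\tau=\tau/\sqrt{2\tau+1}$. The ratio $T^n0/z_n$ tends to $\sqrt2$, which is $\rho^{-\rho}$ for $\rho=1/2$.

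Now take $\alpha_n=1-\lambda_n=(n+2)^{-1/2}$, the parameters of the numerical example in [18] up to a shift of index. Then $t_n\sim n$ and $c=1$, so Theorem 4.1 gives $x_n\sim\sqrt{n/3}$.

The next two examples show that each implication of Theorem 4.4 can fail for a nonsmooth norm.

**Example 6.2.** Give $\mathbb R^2$ the $\ell^1$ norm and let $K=[0,\infty)\times\mathbb R$. Let $\psi$ be continuous, with $\psi(0)=1$, slope $-2^{-k}$ on $[k^2,k^2+1]$ for $k\ge1$, and slope zero elsewhere. Let

$$\chi(s)=2^{-k}\min\{s-k^2,\ k^2+1-s\}$$

on these intervals, and $\chi=0$ elsewhere. Then $\psi>0$ and $0\le\chi\le\psi\le1$. Define

$$T(s,p)=\big(s+\psi(s),\ p+\chi(s)\big).$$

This mapping is nonexpansive because $|1+\psi'|+|\chi'|=1$ almost everywhere.

The net consists of the points $(s,\,s\chi(s)/\psi(s))$, with $\tau=s/\psi(s)$. The slope $\chi/\psi$ equals $0$ at $s=k^2$ and $1/3$ at $s=k^2+1/2$. So the net has no limit direction.

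Write $T^n0=(s_n,p_n)$. Then $s_n\to\infty$. While $s_n$ crosses $[k^2,k^2+1]$, the coordinate $p_n$ increases by at most $2$. Hence $0\le p_n\le2\sqrt{s_n}$, and the orbit has limit direction $(1,0)$.

**Example 6.3.** Give $\mathbb R^3$ the $\ell^1$ norm. Put $a=1/8$, $K=[0,\infty)\times[-a,a]\times\mathbb R$, $\vartheta(s)=\log(1+s)$ and $\sigma(s)=\cos(s-\vartheta(s))$. Define

$$T(s,p,q)=(s,p,q)+e^{-s}\big(1,\ a\cos s-p,\ \sigma(s)(a\cos s-p)\big).$$

Then $T(K)\subset K$. Since $|\sigma|,|\sigma'|\le1$, the three columns of the Jacobian matrix have $\ell^1$ norms at most

$$1-e^{-s}+8ae^{-s}=1,\qquad 1-e^{-s}+e^{-s}=1,\qquad 1.$$

So $T$ is nonexpansive.

For $z_\tau=(s,p,q)$, equation (3.1) gives $se^s=\tau$ and $q=\sigma(s)p$. Therefore $z_\tau/\log\tau\to(1,0,0)$.

Write $T^n0=(s_n,p_n,q_n)$ and $h_n=e^{-s_n}=s_{n+1}-s_n$. Then $h_n\to0$ and $s_n\sim\log n$. The function $P(s)=\frac a2(\cos s+\sin s)$ satisfies $P'=a\cos s-P$. Hence

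$$p_{n+1}-P(s_{n+1})=(1-h_n)\big(p_n-P(s_n)\big)+O(h_n^2).$$

Since $\sum h_n=\infty$, this gives $p_n-P(s_n)\to0$. Thus $q_{n+1}-q_n=h_n(\sigma(s_n)P'(s_n)+o(1))$, and

$$q_n=\int_0^{s_n}\sigma P'\,ds+o(s_n).$$

Now

$$\sigma P'=\frac a4\big(\cos\vartheta-\sin\vartheta+\cos(2s-\vartheta)-\sin(2s-\vartheta)\big).$$

The function $\cos\vartheta-\sin\vartheta$ has primitive $(1+s)\cos\vartheta$. The other two terms have bounded primitives, by integration by parts. Consequently,

$$\frac{q_n}{s_n}=\frac1{32}\cos\log(1+s_n)+o(1).$$

So the net has a limit direction and the orbit has none. With $g(t)=\log(2+t)$, this example also shows that Theorem 4.1 fails when $\rho=c=0$.

## 7. Conclusion

The agreement between the implicit and explicit schemes does not depend on the existence of a fixed point. On regularly varying scales with $\rho+c>0$, it holds in every Banach space, with the factor $(\rho+c)^{-\rho}$. For limit directions under (M), it holds in Hilbert spaces and, more generally, for uniformly Gâteaux differentiable norms. We have treated a single mapping $T$, so variable resolvent parameters are not covered. We do not know whether the monotonicity in (M) is necessary.
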